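\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}

\begin{document}

\title{Sequential Bargaining for Mobile Data Offloading with Competing Operators:\\ Unraveling and Agenda Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile network operators (MNOs) can offload traffic by negotiating with the owners of WiFi or femtocell access points (APOs). Gao et al.\ analyzed such negotiations for one MNO and left the oligopoly open. We study the oligopoly under complete information and concave utilities. MNO--APO pairs meet in a public order, called the \emph{agenda}, and each pair has at most one chance to sign a binding contract on traffic and payment by symmetric Nash bargaining. We first show that competition can unravel the market. With one MNO, sequential bargaining with all APOs keeps at least half of the optimal welfare. With $N$ APOs and a second MNO of arbitrarily small value that moves first, every equilibrium may keep only about a $2^{1-N}$ fraction, although concurrent bargaining is efficient in the same market. Next, no agenda chosen without knowledge of the market has a constant guarantee. With at least $n$ agents on each side, every deterministic agenda has a market in which all equilibria keep at most a $2^{-\Omega(n^{1/3})}$ fraction. Every random agenda, announced in advance, has a market in which the worst equilibrium keeps an expected $O(n^{-1/7})$ fraction. Finally, a planner who knows the market and may leave pairs off the agenda can always secure one third of the optimal welfare in every equilibrium, without setting any price or quantity.
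\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

An MNO that wants to use third-party access points (APs) must agree with each owner on how much traffic is carried and at what price. Gao, Iosifidis, Huang, Tassiulas, and Li \cite{gao} modeled this as a one-to-many Nash bargaining problem. They compared a sequential protocol with a concurrent one. In their analysis both protocols produce the socially optimal traffic, and the protocol decides only how the welfare is divided.

An AP, however, can usually serve the subscribers of several operators. The conclusion of \cite{gao} asks first for an analysis of this oligopoly, and then for a closer study of how the protocol shapes the market outcome. The sequential protocol is of particular interest, since concurrent negotiations are harder to conduct \cite{yu}.

Competition brings in an effect that a monopoly does not have. In sequential bargaining, an MNO's position rests on the APOs that it has not met yet. Such an APO may be valuable as a fallback and still earn nothing, because the MNO signs with someone else first. Under a monopoly this APO has no choice but to wait. Under competition it sells its capacity early for any positive margin. The MNO then loses its fallback, signs a worse contract earlier, and leaves another APO with nothing. We ask how far this process can go, and whether the order of the negotiations can stop it.

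\subsection{Contributions}

We extend the sequential protocol of \cite{gao} to $M$ MNOs and $N$ APOs. Information is complete, utilities are concave, and each pair negotiates both the traffic and the payment, with no later renegotiation. The \emph{efficiency} of an outcome is its welfare divided by the optimal welfare. We prove the following.

\begin{itemize}
\item \textbf{Unraveling.} There are duopolies in which a negligible MNO moves first and every equilibrium has efficiency below $(1+\delta)2^{1-N}$, for any given $\delta>0$ (Theorem~\ref{thm:duo}). The utilities can be smooth and strictly concave, in which case every concurrent solution is efficient.

\item \textbf{Failure of market-independent agendas.} Let $n=\min\{M,N\}$. For every deterministic agenda, some market has efficiency at most $2^{-\Omega(n^{1/3})}$ in all equilibria (Theorem~\ref{thm:det}). For every random agenda that is announced before the bargaining, some market has expected worst-equilibrium efficiency $O(n^{-1/7})$ (Theorem~\ref{thm:rand}).

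\item \textbf{A good agenda for every market.} Given an optimal traffic profile, one can compute an agenda, possibly omitting some pairs, whose equilibria all have efficiency at least $1/3$. The bound is $1/2$ when traffic caps do not bind at any optimum (Theorem~\ref{thm:pos}). No guarantee above $3/4$ is possible.
\end{itemize}

Under competition, therefore, the protocol can decide whether almost any welfare is created at all.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:barg} defines the bargaining solution and gives a small example. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:end} lists what remains open. The proofs of the lemmas are in the Appendix.

\section{Literature Review}\label{sec:lit}

\subsection{Mobile Data Offloading}

The closest works are \cite{gao} and \cite{yu}, both with one MNO. In \cite{gao}, the sequential payoffs are computed with each agreed quantity held at its socially optimal value. The proof that bargaining selects these values assumes an additive serving cost. We allow convex costs and let each pair choose its quantity after every history. Yu, Cheung, and Huang \cite{yu} do the same for binary deployment decisions, and they optimize the order for the MNO. An observation of \cite{gao}, that the MNO's payoff is computed as if each later negotiation succeeded with probability $1/2$, is the starting point of our positive result. Markets with several MNOs have been treated by a double auction \cite{double}, in which a broker sets the allocation and the payments.

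\subsection{Nash Bargaining Theory}

Sequential use of the Nash solution \cite{nash} by one central player is studied in \cite{moresi,marx,munster}. It is well known that an early contract may be distorted so as to take rent from a later party \cite{aghion}. With many players on both sides, the usual solution is the concurrent one \cite{horn,cgl}, whose quantities are efficient under standard conditions \cite{bs}. Sequential bargaining on networks has also been studied with renegotiation after a breakdown \cite{fg}, and with repeated random meetings \cite{abreu}. We know of no earlier worst-case welfare bounds for one-pass sequential Nash bargaining with many players on both sides.

Our unraveling is related in spirit to early contracting in matching markets \cite{roth}, and to Diamond's observation that a tiny friction can have a large effect \cite{diamond}.

\subsection{Efficiency of Sequential Markets}

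Sequential first-price auctions lose at most half of the welfare with unit-demand bidders \cite{pst}. The loss factor can grow linearly in the market size once additive bidders are present \cite{fls}. The authors of \cite{fls} ask whether a good order of sale always exists. Theorem~\ref{thm:pos} addresses an analogous question for bargaining, where we also allow pairs to be omitted. The lower bounds in \cite{pst,fls} choose the order together with the valuations, whereas Theorems~\ref{thm:det} and~\ref{thm:rand} hold against every order. Theorem~\ref{thm:rand} borrows two ideas: late ties can support credible rewards \cite{bk}, and one threat can deter many deviations \cite{pst,fls}.

\section{System Model}\label{sec:model}

\subsection{System Description}

There are $M$ MNOs and $N$ APOs, together called \emph{agents}. A \emph{link} $e$ is a pair consisting of one MNO and one APO. The traffic offloaded on $e$ is $x_e\in[0,S_e]$, where the \emph{cap} $S_e\ge0$ is the MNO's traffic within the AP's coverage. One unit of this traffic corresponds to $a_{ve}>0$ units of the resource of endpoint $v$, so $a_{ve}$ is the inverse of a transmission efficiency. The \emph{load} of $v$ is
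\[
y_v(\x)=\sum_{e\ni v}a_{ve}x_e .
\]

\subsection{MNO and APO Modeling}

Agent $v$ has a continuous concave utility $u_v$ on its interval of feasible loads, with $u_v(0)=0$. For an MNO, $u_v$ is the reduction of a convex serving cost, and it is nondecreasing. For an APO, $-u_v$ is the cost of carrying the load, including the profit lost on its own users, and $u_v$ is nonincreasing. An agent's payoff is its utility plus the net payment that it receives. All data are common knowledge.

This is the model of \cite{gao} with several MNOs and two conventions. The scarcity of an AP's resource is expressed through its convex cost, with no hard bound on its total load. Payments may have either sign, as in \cite{yu}.

\subsection{Social Welfare}

A \emph{market} specifies the caps, the coefficients $a_{ve}$, and the utilities. Its welfare function is
\[
\Psi(\x)=\sum_v u_v(y_v(\x)).
\]
We write $\Psi^o$ for the maximum of $\Psi$ and assume $\Psi^o>0$. The efficiency of $\x$ is $\Psi(\x)/\Psi^o$.

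\section{Bargaining Protocols and a Simple Example}\label{sec:barg}

\subsection{Sequential and Concurrent Bargaining}

An \emph{agenda} is a sequence of distinct links. These are negotiated one at a time, and links outside the agenda carry no traffic. The outcome $o$ of a negotiation is either a quantity or the disagreement $\bot$, which gives quantity zero. A \emph{history} $h$ lists the outcomes so far, and is public. Past payments are sunk and do not affect later play.

With transferable utility, the Nash solution maximizes the pair's joint payoff and splits the surplus over disagreement equally. Below, $U_v(h)$ is the final payoff of $v$, excluding the payments made before $h$.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium assigns a vector $U(h)$ to each history, and an outcome $o(h)$ to each nonterminal history, as follows. At a terminal history, $U_v(h)=u_v(y_v(h))$. If the next link is $\{i,j\}$, then $o(h)$ maximizes
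\[
J(o)=U_i(h,o)+U_j(h,o),
\]
and, with $\Delta=J(o(h))-J(\bot)$,
\begin{equation}\label{eq:rec}
U_v(h)=\begin{cases}U_v(h,\bot)+\Delta/2,& v\in\{i,j\},\\ U_v(h,o(h)),&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

Ties may be broken in any history-dependent way. By \eqref{eq:rec}, $\sum_vU_v(h)$ is the welfare finally reached from $h$.

\begin{lemma}[Existence and Stability]\label{lem:exist}
Every market has an equilibrium under every agenda. If all equilibria have efficiency below $\gamma$, this remains true after any sufficiently small uniform perturbation of the utilities.
\end{lemma}

In a \emph{concurrent solution}, each $x_e$ maximizes the joint utility of its endpoints, given all other quantities. Then $\x$ maximizes the concave function $\Psi$ along each coordinate of a box. If the utilities are differentiable, the first-order conditions make $\x$ a global maximizer (compare \cite{bs}).

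\subsection{A Simple Duopoly}

The following example is only for intuition. MNO~1 needs one unit of capacity. It meets APOs 1, 2, and 3 in this order. Each owns one unit, and trading with them creates surpluses $0.36$, $0.6$, and $1$, respectively.

Suppose first that MNO~1 is alone. It would get $0.5$ from APO~3. It therefore signs with APO~2, from which it gets $0.55$, and it turns down APO~1. The welfare is $0.6$, and APO~3 earns nothing.

Now let MNO~2, whose trades create almost no surplus, visit APO~3 and then APO~2 beforehand. APO~3 sells to it. MNO~1 can then expect only $0.3$ from APO~2, so it will sign with APO~1. Foreseeing this, APO~2 also sells to MNO~2. The welfare falls to about $0.36$.

A proof has to handle more than this, because traffic is divisible. An APO could sell part of its capacity in order to steer later negotiations, and MNO~2 would share in any gain from doing so.

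\section{Many-to-Many Bargaining}\label{sec:main}

\subsection{Unraveling under Competition}

The example depends on a pattern in the agenda.

\begin{definition}[Ladder]
A ladder of length $k$ consists of an agent called the \emph{hub}, distinct agents $1,\dots,k$ on the other side called \emph{spokes}, the links $e_j$ from the hub to spoke $j$, and a further link $f_j$ at each spoke $j\ge2$. These links must appear in the agenda, not necessarily consecutively, in the order
\[
f_k,\ f_{k-1},\ \dots,\ f_2,\ e_1,\ e_2,\ \dots,\ e_k .
\]
The other endpoints of the links $f_j$ are called \emph{rivals}. They need not be distinct.
\end{definition}

The hub may be an MNO or an APO.

\begin{lemma}[Unraveling of a Ladder]\label{lem:ladder}
Suppose that an agenda contains a ladder of length $k\ge2$, and let $0<\delta\le1$. There is a market in which every equilibrium has efficiency below $(1+\delta)2^{1-k}$. In this market, the links that avoid the hub can generate welfare at most $\delta\Psi^o$.
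\end{lemma}

In the proof, each spoke is slightly more than half as valuable as the next. We show that, after any history, each spoke $j\ge2$ keeps just enough capacity to undercut the more valuable spokes. It cannot sell the hub more than that, because the less valuable spokes would undercut it in turn. The best spoke has nobody to undercut and keeps nothing. The same then holds for the second best, and so on.

Taking MNO~1 as the hub and MNO~2 as the only rival gives our first theorem.

\begin{theorem}[Duopoly]\label{thm:duo}
Let $M=2$, $N\ge2$, and $0<\delta\le1$. Let MNO~2 meet APOs $N,\dots,1$, and then let MNO~1 meet APOs $1,\dots,N$. There is a market in which MNO~2 alone can generate at most $\delta\Psi^o$, and every equilibrium has efficiency below $(1+\delta)2^{1-N}$.
\end{theorem}

By contrast, one MNO that meets all APOs achieves efficiency at least $1/2$ in any order. This is the special case of Lemma~\ref{lem:forest} below in which the forest is a star.

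\subsection{Agendas Chosen without Knowledge of the Market}

One might hope to design an agenda with no long ladder. This is impossible if all pairs are to meet.

\begin{lemma}[Ladders Are Unavoidable]\label{lem:unavoid}
Let $k\ge2$ and $\min\{M,N\}\ge128k^3$. Every ordering of all $MN$ links contains a ladder of length $k$.
\end{lemma}

An agenda that omits a link has efficiency zero in a market where only that link has a positive cap. Lemmas~\ref{lem:ladder} and~\ref{lem:unavoid}, with $\delta=1$, cover all other agendas.

\begin{theorem}[Deterministic Agendas]\label{thm:det}
Suppose that $k=\lfloor(\min\{M,N\}/128)^{1/3}\rfloor\ge2$. For every agenda there is a market in which every equilibrium has efficiency below $2^{2-k}$.
\end{theorem}

Our constructions are piecewise linear. Each utility can, however, be approximated uniformly by smooth, strictly monotone, strictly concave ones. Lemma~\ref{lem:exist} then yields the following.

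\begin{property}[Separation of the Protocols]
The efficiency bounds of Theorems~\ref{thm:duo} and~\ref{thm:det} hold on open sets of utilities. These sets include smooth, strictly concave markets, in which every concurrent solution has efficiency one.
\end{property}

Randomization does not restore a constant guarantee either. To show this, we assign the roles of a fixed market to the agents at random.

\begin{lemma}[A Market That Defeats Every Order]\label{lem:rand}
Let $M=N=8\ell^7$ for an integer $\ell\ge2$. There is a distribution on finitely many markets such that, for every agenda, the expected efficiency of the worst equilibrium is $O(1/\ell)$.
\end{lemma}

For general $M$ and $N$, take the largest $\ell$ with $8\ell^7\le\min\{M,N\}$ and give the extra agents zero caps. Averaging over the agendas, and then fixing the worst market, gives the next theorem. (For $\ell<2$ it is trivial.)

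\begin{theorem}[Random Agendas]\label{thm:rand}
There is an absolute constant $C$ with the following property. Let the agenda be drawn from any distribution and announced before the bargaining. Then there is a market in which the expected efficiency of the worst equilibrium is at most $C\min\{M,N\}^{-1/7}$.
\end{theorem}

Unlike Theorems~\ref{thm:duo} and~\ref{thm:det}, this theorem concerns only the worst equilibrium, and its proof uses ties.

\subsection{Agendas Adapted to the Market}

We now consider a planner who knows the market but controls only who meets whom, and when.

Fix an optimal profile $\x^o$. For a set $T$ of links, let $\varphi(T)$ be the welfare when the links in $T$ carry their quantities in $\x^o$ and all others carry zero. The function $\varphi$ is submodular, because the utilities are concave. List all links in any order, and let $\omega_e$ be the increase in $\varphi$ when $e$ is added to its predecessors. Write $\omega(T)=\sum_{e\in T}\omega_e$. Then
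\begin{equation}\label{eq:shares}
\sum_e\omega_e=\Psi^o,\qquad \varphi(T)\ge\omega(T),\qquad \omega_e\ge0 .
\end{equation}
The second relation is a standard consequence of submodularity \cite{lln}. The third holds because $\omega_e$ is at least the increase from adding $e$ last, which is nonnegative by optimality.

Two kinds of agendas are safe. The first is an \emph{outward} agenda. Its links form a forest, each tree has a root, and each agent meets its parent before it meets its children. The first link of each root is called \emph{leading}.

\begin{lemma}[Outward Agendas]\label{lem:forest}
Under an outward agenda with link set $T$ and leading links $T_0$, every equilibrium has welfare at least $\frac12\omega(T)+\frac12\omega(T_0)$.
\end{lemma}

Here no child can sell its capacity before it has met its parent. The factor $1/2$ is lost once, whatever the depth of the forest.

The second kind may contain any number of cycles.

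\begin{lemma}[Saturated Links]\label{lem:sat}
Let $K=\{e:x^o_e=S_e\}$. Under any ordering of $K$, every equilibrium has welfare $\varphi(K)$.
\end{lemma}

\begin{theorem}[Adapted Agendas]\label{thm:pos}
Every market has an agenda, possibly omitting some links, under which every equilibrium has efficiency at least $1/3$. The bound is $1/2$ if no optimal profile attains a positive cap. Given an optimal profile, the agenda can be found with polynomially many arithmetic operations and utility evaluations.
\end{theorem}

\begin{proof}
We use the extreme-point argument of \cite{lst}. The feasible profiles with the same loads as the given optimum form a polytope, and all of them are optimal. Let $\x^o$ be a vertex, which can be found by linear algebra. Let $F=\{e:0<x^o_e<S_e\}$. The columns of the load equations indexed by $F$ are linearly independent. So each component of $F$ has no more links than agents, and hence at most one cycle.

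Root each acyclic component anywhere. In a component with a cycle, choose two cycle links $e,f$ with $\omega_e\le\omega_f$. Delete $e$, root the remaining tree at an endpoint of $f$, and make $f$ leading. By Lemma~\ref{lem:forest}, the resulting outward agenda secures $\omega(F)/2$. By Lemma~\ref{lem:sat}, any ordering of $K$ secures $\omega(K)$.

Links with $x^o_e=0$ have $\omega_e=0$, so $\omega(F)+\omega(K)=\Psi^o$. The larger of the two guarantees is thus at least $\Psi^o/3$. If no positive cap is attained, then $\omega(F)=\Psi^o$.
\end{proof}

Some loss is unavoidable. Take one MNO with $u(y)=\min\{y,1\}$ and two APOs with $u(y)=-\gamma(y-\frac12)^+$, where $0<\gamma<\frac12$ and all caps and coefficients are one. Here $\Psi^o=1$. If both links are on the agenda, the first pair maximizes
\[
\tfrac12x+\tfrac12\big[1-\gamma(\tfrac12-x)^+\big]-\gamma(x-\tfrac12)^+
\]
and chooses $x=1$. A single pair also chooses $x=1$. No agenda yields more than $1-\gamma/2$, which tends to $3/4$ as $\gamma\to\frac12$.

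\section{Conclusions}\label{sec:end}

We analyzed sequential Nash bargaining in the oligopoly left open in \cite{gao}. One negligible competitor can turn a loss of at most one half into a nearly total loss, in a market where concurrent bargaining is efficient. No market-independent agenda has a constant guarantee over all equilibria, while a planner who knows the market and may omit pairs always has one.

Several questions remain. We do not claim that the exponents in Theorems~\ref{thm:duo}--\ref{thm:rand} are optimal. We do not know whether some random agenda always has a good \emph{best} equilibrium, or whether hiding the future order helps. The best constant in Theorem~\ref{thm:pos} lies between $1/3$ and $3/4$, and it is open whether a constant is possible when every pair must be allowed to meet.

\appendix

\subsection{Proof for Lemma~\ref{lem:exist}}

The argument follows the approach of Harris \cite{harris} to games of perfect information. Let $\mathcal E_t(u,\x)$ be the set of equilibrium vectors $U$ of the game that remains after $t$ steps, given the utilities $u$ and the past quantities $\x$. We show by backward induction that these sets are nonempty and locally bounded, and that their graph is closed when $u$ converges uniformly. This is clear at the end of the agenda.

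Let $e=\{i,j\}$ be the next link. Write $J(A)=A_i+A_j$ and
\[
\mu(u,\x,z)=\min\{J(A):A\in\mathcal E_{t+1}(u,(\x,z))\}.
\]
By the induction hypothesis, $\mu$ is lower semicontinuous. A vector $U$ belongs to $\mathcal E_t(u,\x)$ exactly when there are $z\in[0,S_e]$, $A\in\mathcal E_{t+1}(u,(\x,z))$, and $D\in\mathcal E_{t+1}(u,(\x,0))$ such that
\begin{itemize}
\item $J(A)\ge J(D)$, and $J(A)\ge\mu(u,\x,z')$ for all $z'$;
\item $U_v=D_v+\frac12(J(A)-J(D))$ for $v\in e$, and $U_v=A_v$ otherwise.
\end{itemize}
For necessity, use the continuations after $o(h)$ and after $\bot$. For sufficiency, follow every quantity other than $z$ by a continuation that attains $\mu$.

A maximizer of $J(A)$ over the compact set of pairs $(z,A)$ meets the first condition, so $\mathcal E_t$ is nonempty. Local boundedness is inherited. Both conditions pass to limits along a subsequence on which $(z,A,D)$ converges, so the graph is closed.

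For stability, suppose that $u^k\to u$ and that each $u^k$ has an equilibrium of efficiency at least $\gamma$. A limit point of their payoff vectors is an equilibrium vector for $u$. Its efficiency is at least $\gamma$, because $\Psi^o$ is continuous in $u$. This is a contradiction. \hfill$\blacksquare$

\subsection{Capacity Markets}

Both negative constructions use the following class. Some agents are \emph{limited}, and the others are \emph{unlimited}. Some links are \emph{active}, with cap one and a unit surplus $w_e\in[0,1]$. All other links have cap zero. The active links between limited agents must form a forest. The welfare is
\begin{equation}\label{eq:cap}
\Psi(\x)=\sum_ew_ex_e-2\sum_{v\text{ limited}}\Big(\sum_{e\ni v}x_e-1\Big)^+ .
\end{equation}

Such a market fits Section~\ref{sec:model}. Working along the forest and then adding a constant, choose $\lambda_v\ge3$ for the limited agents so that $\lambda_i-\lambda_j=w_e$ on each forest link with MNO $i$ and APO $j$. Give a limited agent coefficients one and utility $\pm\lambda_vy-2(y-1)^+$. Give an unlimited agent utility $\pm y$. In both cases the sign is $+$ for an MNO and $-$ for an APO. Every remaining active link has an unlimited endpoint. Choose positive coefficients at its unlimited endpoints so that the two linear terms sum to $w_ex_e$. This gives \eqref{eq:cap}.

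It is convenient to work with the \emph{gain} $G_v(h)=U_v(h)-u_v(y_v(h))$. Gains vanish at terminal histories and satisfy \eqref{eq:rec}. Let $\rho_v=(1-\sum_{e\ni v}x_e)^+$ be the current \emph{residual} of a limited agent. At a link $e=\{i,j\}$, the pair maximizes
\begin{equation}\label{eq:obj}
w_ex-2\!\!\sum_{v\in e\text{ limited}}\!\!(x-\rho_v)^++G_i(h,x)+G_j(h,x).
\end{equation}

\subsection{Proof for Lemma~\ref{lem:ladder}}

\emph{Step I: The market.} Choose a transcendental $q>\frac12$ with $(2q)^k<1+\delta$. The hub and the spokes are limited. The active links are $e_j$, with surplus $w_j=q^{k-j}$, and $f_j$, with a small surplus $\varepsilon_j>0$ to be chosen later. Put $\varepsilon_1=0$.

Define finite subsets of $[0,1]$ by $A_{k+1}=\{0\}$ and
\[
A_j=\{(p+p')/2:\ p\in A_{j+1},\ p'\in A_{j+1}\cup\{w_j\}\}.
\]
The elements of $A_{j+1}$ are rational combinations of $w_{j+1},\dots,w_k$, so none equals $w_j$. Let $\kappa>0$ be the least distance from $w_j$ to $A_{j+1}$, over all $j$.

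By downward induction, each positive element of $A_{j+1}$ is at least $2^{j-k}$. For $j\ge2$ we also have
\[
2w_{j-1}-w_j=2^{j-k}\big[(2q)^{k-j+1}-(2q)^{k-j}\big]\in(0,2^{j-k}).
\]
Therefore
\begin{equation}\label{eq:sandwich}
\frac{w_j}{2}<w_{j-1},\qquad w_{j-1}<\frac{w_j+p}{2}\ \ \text{if }0<p\in A_{j+1}.
\end{equation}

The backward induction below shows that the quantity on each active link is unique after every history. Hence payoffs depend only on past quantities. In particular, a link with cap zero has $\Delta=0$ and can be ignored.

\emph{Step II: The hub's negotiations.} Let $b_j\in[0,1]$ be the residual of spoke $j$ after $f_j$, and let $b_1=1$. Let $\mathcal P_j$ be the set of nonincreasing left-continuous functions from $(0,1]$ to $A_j$. For $P\in\mathcal P_{j+1}$, define the lengths
\[
\alpha_j(P)=|\{d:P(d)>w_j\}|,\qquad \sigma(P)=|\{d:P(d)>0\}|.
\]
We claim that if the hub has residual $d$ just before $e_j$, its gain is $\int_0^dP_j$. Here $P_j\in\mathcal P_j$ depends only on $b_j,\dots,b_k$, and $P_{k+1}=0$.

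Assume this for $j+1$, and write $P=P_{j+1}$, $\alpha=\alpha_j(P)$, and $b=b_j$. For $x\le\min\{d,b\}$, the objective \eqref{eq:obj} is $w_jx+\int_0^{d-x}P$. For larger $x$ it is strictly decreasing. Since $P$ never equals $w_j$, the unique maximizer and the surplus are
\begin{equation}\label{eq:trade}
x=\min\{b,(d-\alpha)^+\},\qquad \Delta=\int_{d-x}^d(w_j-P).
\end{equation}
The spoke gains $\Delta/2$, and the hub gains $\int_0^dP+\Delta/2$. Differentiating in $d$ gives $P_j=T_j(P,b)$, where
\begin{equation}\label{eq:T}
T_j(P,b)(d)=\begin{cases}
P(d),& d\le\alpha,\\[2pt]
\frac{P(d)+w_j}{2},&\alpha<d\le\alpha+b,\\[2pt]
\frac{P(d)+P(d-b)}{2},& d>\alpha+b.
\end{cases}
\end{equation}
This function belongs to $\mathcal P_j$, which proves the claim.

Give $\mathcal P_j$ the $L^1$ distance. The maps $\alpha_j$ and $\sigma$ are Lipschitz, since the functions take values in a fixed finite set. The map $T_j$ is Lipschitz in $(P,b)$ as well. Indeed, its breakpoints are Lipschitz, its values lie in $[0,1]$, and shifting a monotone $[0,1]$-valued function by $t$ changes it by at most $|t|$ in $L^1$. All these constants depend only on $k$ and $q$.

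\emph{Step III: The rivals' negotiations.} Fix arbitrary $b_{j+1},\dots,b_k$, and let $P=P_{j+1}$. Consider the game that starts just before $f_j$, or just before $e_1$ if $j=1$. We prove by induction on $j$ that, in every equilibrium:
\begin{enumerate}
\item[(a)] if $j\ge2$, spoke $j$ keeps $b^*=\sigma(P)-\alpha_j(P)$;
\item[(b)] the hub's residual after $e_j$ is $\alpha_j(P)$;
\item[(c)] each rival's gain is a function of $P$ with Lipschitz constant at most $C_j\varepsilon_j$, where $C_j$ depends only on $k$ and $q$.
\end{enumerate}
The induction requires
\begin{equation}\label{eq:eps}
C\varepsilon_{j-1}<\varepsilon_j<\kappa/4\qquad(2\le j\le k),
\end{equation}
where $C\ge1$ bounds each product of $C_{j-1}$ and the Lipschitz constant of $T_j$. As $C$ does not depend on the $\varepsilon_j$, we can satisfy \eqref{eq:eps} with arbitrarily small values.

For $j=1$ we have $d=b_1=1$, so (b) follows from \eqref{eq:trade}. The rivals have no active links left and gain zero.

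Let $j\ge2$, $\alpha=\alpha_j(P)$, and $\sigma=\sigma(P)$. Suppose that spoke $j$ keeps $b$; disagreement corresponds to $b=1$. By (b) for $j-1$, the hub reaches $e_j$ with residual
\[
d(b)=|\{d:T_j(P,b)(d)>w_{j-1}\}|.
\]
For $d>\sigma$, \eqref{eq:T} gives $T_j(P,b)(d)\le w_j/2$, which is below $w_{j-1}$. For $d\le\min\{\sigma,\alpha+b\}$, \eqref{eq:T} and \eqref{eq:sandwich} give $T_j(P,b)(d)>w_{j-1}$. Thus
\begin{equation}\label{eq:d}
\min\{\sigma,\alpha+b\}\le d(b)\le\sigma .
\end{equation}

By \eqref{eq:trade} and \eqref{eq:d}, the spoke's later gain $\pi(b)$ is half the integral of $w_j-P$ over a subinterval of $(\alpha,\sigma]$ of length at most $b$. This subinterval is all of $(\alpha,\sigma]$ when $b\ge b^*$. The integrand there is at least $\kappa$. Hence
\begin{align*}
\pi(b)&=\pi(b^*)&&\text{for }b\ge b^*,\\
\pi(b)&\le\pi(b^*)-\tfrac{\kappa}{2}(b^*-b)&&\text{for }b<b^*.
\end{align*}

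At $f_j$, the pair maximizes $\varepsilon_j(1-b)+\pi(b)+R(b)$, where $R(b)$ is the rival's later gain. By (c) for $j-1$, the function $R$ is $C\varepsilon_{j-1}$-Lipschitz. By \eqref{eq:eps}, the unique maximizer is $b^*$. This proves (a). Then $d(b^*)=\sigma$ and the spoke sells $\sigma-\alpha$ to the hub, which proves (b).

Since $\pi(1)=\pi(b^*)$, the rival at $f_j$ gains
\[
\tfrac12\big[\varepsilon_j(1-b^*)+R(b^*)+R(1)\big].
\]
Every other rival receives its later gain at $T_j(P,b^*)$. These expressions are built from the Lipschitz maps of Step II and the functions in (c) for $j-1$. As $\varepsilon_{j-1}\le\varepsilon_j$, they satisfy (c), with $C_j$ determined by $C_{j-1}$, $k$, and $q$.

\emph{Step IV: The outcome.} Since $P_{k+1}=0$, part (a) gives $b_k=0$. Then $P_k=T_k(0,0)=0$, and in the same way $b_j=0$ for all $j\ge2$. The hub trades only with spoke~1, and the welfare is $q^{k-1}+\sum_j\varepsilon_j$. On the other hand, $\Psi^o\ge w_k=1$ and $q^{k-1}<(1+\delta)2^{1-k}$. The links that avoid the hub generate at most $\sum_j\varepsilon_j$. Small enough $\varepsilon_j$ give both assertions. \hfill$\blacksquare$

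\subsection{Proof for Lemma~\ref{lem:unavoid}}

Put $m=2(k-1)$ and $B=4m^2$. Keep only $n=16m^2(m+1)\le128k^3$ agents on each side. Cut the ordering of their $n^2$ links into $B$ consecutive blocks, each with $(n/(2m))^2$ links. An agent \emph{appears} in a block if it has a link there. Let $\tau_v$ be the index of the $m$th block in which $v$ appears, or $\infty$ if there is none.

Call a link $\{i,j\}$ in block $t$ \emph{young} if $t\le\min\{\tau_i,\tau_j\}$, and \emph{old} otherwise. If block $t$ has $z_t$ young links, they touch at least $2\sqrt{z_t}\ge4mz_t/n$ agents. Each of the $2n$ agents is counted in at most $m$ blocks. Hence $\sum_tz_t\le n^2/2$, and at least $n^2/2$ links are old.

For an old link in block $t$, call an endpoint with the smaller $\tau$ its spoke, and call the other endpoint its hub. Define its \emph{cut} as $c=\min\{t-1,\tau_{\mathrm{hub}}\}$. Then $\tau_{\mathrm{spoke}}\le c<t$.

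For a given hub, $c$ takes at most $m+1$ values: either $c=\tau_{\mathrm{hub}}$, or $t$ is one of the first $m$ blocks in which the hub appears. So some hub and some cut $c$ are shared by at least
\[
\frac{n^2/2}{2n(m+1)}=B
\]
old links. Take $B$ of them, and number their spokes $1,\dots,B$ in the order of these links. All of these links come after block $c$, and each spoke appears in at least $m$ blocks up to $c$.

There are thus at least $Bm$ pairs $(j,t)$ such that spoke $j$ appears in block $t\le c$. The sum $j+t$ takes fewer than $2B$ values. So more than $m/2=k-1$ pairs have the same sum. Along these pairs, $t$ strictly decreases as $j$ increases. Choose $k$ of them, and for each choose a link of spoke $j$ in block $t$. Together with the hub's links to these spokes, the chosen links contain a ladder of length $k$. \hfill$\blacksquare$

\subsection{Proof for Lemma~\ref{lem:rand}}

Let $n=8\ell^7$, $r=n/\ell$, $s=n/\ell^2$, and $H=\ell^5$.

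\emph{Step I: The market.} There are $2H$ disjoint \emph{triples} $(p,p^+,p^-)$, and $p$ is called a \emph{helper}. In $H$ triples, $p$ and $p^-$ are MNOs and $p^+$ is an APO. In the other $H$ triples the sides are reversed. The remaining $n-3H$ agents on each side are matched into \emph{couples}. The limited agents are the coupled agents and the agents $p^+$. The active links are:
\begin{itemize}
\item the link of each couple, with surplus $1$;
\item $\{p,p^+\}$ with surplus $1$ and $\{p^-,p^+\}$ with surplus $\frac12$, in each triple;
\item the \emph{helper links}, with surplus $0$, which join each helper to every coupled agent on the other side.
\end{itemize}
This is a capacity market with $\Psi^o\ge n-3H\ge n/2$. We assign the roles by independent uniform permutations of the two sides.

Fix an agenda. Write $e\prec f$ if both links are on it and $e$ comes first. Call a couple \emph{blockable} if its members can be named $i,j$ so that, for some helpers $p'$ and $p$,
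\begin{equation}\label{eq:block}
\begin{gathered}
\{i,p'\}\prec\{j,p\}\prec\{i,j\},\\
\{j,p\}\prec\{p^-,p^+\}\prec\{p,p^+\}.
\end{gathered}
\end{equation}
Fix one such choice for each blockable couple. Call $\{i,p'\}$ its \emph{exit link} and $\{j,p\}$ its \emph{threat link}. Note that $p$ and $p'$ are on opposite sides.

\emph{Step II: An equilibrium in which no blockable couple trades.} Consider a triple with $\{p^-,p^+\}\prec\{p,p^+\}$. If the first link trades $x$, the second trades $1-x$, and $p$ and $p^+$ each gain $(1-x)/2$ from it. The first pair's objective is then $x/2+(1-x)/2$, which is constant. So this pair is indifferent between leaving $p$ a gain of $\frac12$ (by $x=0$) and leaving it nothing (by $x=1$).

The \emph{default} play is as follows. These triples use $x=0$. Every other triple follows a fixed equilibrium of its own links, ignoring all other links. Each couple trades the smaller of its two residuals. Helper links and inactive links trade zero.

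We depart from the default in two ways.
\begin{itemize}
\item Play starts in a \emph{normal phase}, in which every exit link $\{i,p'\}$ trades $\rho_i$. This phase ends as soon as some exit link leaves $\rho_i>0$.
\item That couple is then \emph{punished}, and no other couple ever is. Its threat link $\{j,p\}$ trades $\rho_j$. If $\rho_j>0$ immediately after this link, then $\{p^-,p^+\}$ trades one. Everything else follows the default.
\end{itemize}

We check optimality in \eqref{eq:obj} at every history by backward induction, together with the following formulas for the gains. For a couple, write $\mu=\min\{\rho_i,\rho_j\}$.
\begin{enumerate}
\item[(i)] A coupled agent gains zero if its couple's link is past or is not on the agenda. Otherwise it gains $\mu/2$, except as stated in (ii) and (iii).
\item[(ii)] In the normal phase, both members of a blockable couple gain zero.
\item[(iii)] Before the threat link of the punished couple, $i$ gains zero. Agent $j$ gains $(1+\mu)/4$ if $\rho_j>0$, and zero otherwise.
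\item[(iv)] A helper gains what remains of its default gain from its own triple, unless it is the helper $p$ of the punished couple. Before the threat link, the gain of this $p$ depends only on $\rho_i$ and $\rho_j$. Afterwards, it is what remains of its prescribed gain from its triple.
\end{enumerate}
The prescribed play on couple links and triple links is optimal, because their outcomes do not affect the endpoints' gains from any other part of the market. Inactive links affect nothing. Three cases remain.

\emph{The threat link of the punished couple.} The quantity $\rho_j$ gives $p$ a gain of $\frac12$ and $j$ a gain of zero. A larger quantity only adds a cost. A smaller quantity gives $p$ zero and gives $j$ at most $\frac12$. So $\rho_j$ is optimal. If $\rho_j>0$, the disagreement gains of $j$ and $p$ are $\mu/2$ and $0$, and $\Delta=(1-\mu)/2$. If $\rho_j=0$, then $\Delta=0$. This agrees with (iii) and (iv).

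\emph{An exit link in the normal phase.} Agent $i$ gains zero after every outcome, by (ii) and (iii). The gain of $p'$ does not depend on the outcome, since $p'\ne p$. So $\rho_i$ is optimal and $\Delta=0$.

\emph{Any other helper link.} The coupled endpoint's gain is nondecreasing in its own residual, by (i)--(iii). The helper's gain does not depend on the outcome, because the only link between $p$ and the punished couple is the threat link. So zero is optimal and $\Delta=0$.

In each case \eqref{eq:rec} preserves (i)--(iv), so we have an equilibrium. On its path the normal phase never ends, and no blockable couple trades. Each triple generates at most one. The welfare is therefore at most $2H+Z$, where $Z$ counts the couples that are on the agenda and are not blockable.

\emph{Step III: Most links admit many choices in \eqref{eq:block}.} The definitions in this step depend only on the agenda. The \emph{time} of a link is its position.

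Call a link $e$ \emph{mature} if each endpoint has at least $2r$ earlier links. For an endpoint $v$, let $\tau_v(e)$ be the time of the $r$th most recent link of $v$ before $e$. The two values differ. The endpoint with the larger value is \emph{fast}, and the other is \emph{slow}.

A mature link is \emph{regular} if its slow endpoint is also the slow endpoint of at least $2r$ later mature links. A regular link with fast endpoint $j$ is \emph{exposed} if at least $s$ of the $r$ preceding links of $j$ are regular with fast endpoint $j$.

Each agent accounts for at most $2r$ links that are not mature, and for at most $2r$ mature links that are not regular. Next, split the links of an agent $j$ into at most $\ell$ consecutive runs of at most $r$ links. In each run, all regular links with fast endpoint $j$ are exposed, except possibly the first $s$. This leaves at most $s\ell=r$ further links per agent. In total, at most $10nr=10n^2/\ell$ links of the agenda are not exposed.

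Let $e=\{i,j\}$ be exposed, with $j$ fast. We have the following choices.
\begin{itemize}
\item At least $r$ agents $p'$ have $\{i,p'\}$ before time $\tau_i(e)$.
\item At least $s$ agents $p$ have a regular link $g=\{j,p\}\prec e$, with $p$ slow, at a time no earlier than $\tau_j(e)>\tau_i(e)$.
\item Each such $p$ is slow in at least $2r$ mature links after $g$. Each of the last $r$ of them, say $g'=\{p,p^+\}$, has $\tau_p(g')$ later than $g$.
\item For each such $g'$, the agent $p^+$ is fast. So it has $r$ links $\{p^-,p^+\}$ after time $\tau_p(g')$ and before $g'$.
\end{itemize}
All these choices satisfy \eqref{eq:block}.

\emph{Step IV: Random roles.} A given link is a couple with probability at most $1/n$. Condition on an exposed link $\{i,j\}$ being a couple. Reveal, one agent at a time, the $H$ triples whose helper is on the side of $i$. At any moment at most $3H+1\le s/2$ agents on a side have been used. So each triple, given the previous ones, is among the choices of Step III with probability at least
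\[
\frac{s}{2n}\Big(\frac{r}{2n}\Big)^2=\frac1{8\ell^4}.
\]
All $H$ triples fail with probability at most $\exp(-\ell/8)$. In the same way, each helper on the other side is a valid $p'$ with conditional probability at least $1/(2\ell)$, and all of them fail with probability at most $\exp(-\ell/8)$. Hence
\[
\E Z\le 10n/\ell+2n\exp(-\ell/8).
\]
The expected efficiency of the equilibrium in Step II is at most $(2H+\E Z)/(n/2)=O(1/\ell)$. \hfill$\blacksquare$

\subsection{Proof for Lemma~\ref{lem:forest}}

\emph{Step I: The payoffs.} Let $e_1,\dots,e_d$ be the links from $v$ to its children, in agenda order. Working from the leaves toward the roots, define $V_v^{d+1}=u_v$ and
\begin{multline}\label{eq:V}
V_v^j(y)=\tfrac12V_v^{j+1}(y)\\
+\tfrac12\max_{0\le x\le S_{e_j}}\big[V_v^{j+1}(y+a_{ve_j}x)+g_{e_j}(x)\big].
\end{multline}
Here, for a link $e$ with child $c$,
\[
g_e(x)=V_c^1(a_{ce}x)-V_c^1(0).
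\]

Say that $v$ has \emph{started} if it is a root or has met its parent. We claim that, in every equilibrium and at every history $h$, each started agent satisfies $U_v(h)=V_v^j(y_v(h))$. Here $e_j$ is its next link, and $j=d+1$ if none remains.

This holds at terminal histories. Suppose that the next link of the agenda is $e=e_j$, from $v$ to its child $c$. Both have started after this step. By induction, their joint payoff from the quantity $x$ is
\[
V_v^{j+1}(y_v(h)+a_{ve}x)+g_e(x)+V_c^1(0),
\]
and disagreement gives them the same payoffs as $x=0$. Now \eqref{eq:rec} gives \eqref{eq:V} for $v$. The formulas for the other started agents do not depend on the outcome. This proves the claim.

The child $c$ has no earlier negotiation. So its equilibrium payoff is $V_c^1(0)+\Delta_e/2$, where $\Delta_e\ge0$ is the surplus at $e$ on the equilibrium path. A root $v$ receives $V_v^1(0)$. The equilibrium welfare is therefore at least
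\begin{equation}\label{eq:W}
\sum_vV_v^1(0)+\sum_{f\in T_0}\Delta_f/2 .
\end{equation}

\emph{Step II: Comparison with the optimum.} Define a random profile $\boldsymbol X$ with independent coordinates. A leading link has $X_e=x^o_e$. Any other link of $T$ has $X_e=x^o_e$ or $X_e=0$, each with probability $\frac12$. Links outside $T$ have $X_e=0$. If $e_j$ is not leading, \eqref{eq:V} and $g_{e_j}(0)=0$ give
\begin{equation}\label{eq:step}
V_v^j(y)\ge\E\big[V_v^{j+1}(y+a_{ve_j}X_{e_j})+g_{e_j}(X_{e_j})\big].
\end{equation}
Put
\[
Q_v=\E\,u_v(y_v(\boldsymbol X))+\sum_{j=1}^d\E\,g_{e_j}(X_{e_j}).
\]
If $v$ has parent link $e$, iterating \eqref{eq:step} yields
\[
V_v^1(0)+\E\,g_e(X_e)=\E\,V_v^1(a_{ve}X_e)\ge Q_v .
\]
If $v$ is a root with leading link $f$, then
\[
V_v^1(0)+\Delta_f/2=\max_x\big[V_v^2(a_{vf}x)+g_f(x)\big]\ge Q_v ,
\]
by taking $x=x^o_f$ and iterating \eqref{eq:step}.

Add these inequalities over all agents. Each term $\E\,g_e(X_e)$ appears once on each side and cancels. So \eqref{eq:W} is at least $\E\,\Psi(\boldsymbol X)$. By \eqref{eq:shares}, this is at least $\frac12\omega(T)+\frac12\omega(T_0)$. \hfill$\blacksquare$

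\subsection{Proof for Lemma~\ref{lem:sat}}

We extend the sequential payoff formula of \cite{gao} to a network. Let $R$ be the set of links that remain at a history $h$, and let $I_e$ be independent fair bits. Define
\[
\Phi_v(h)=\E\,u_v\Big(y_v(h)+\sum_{e\in R,\,e\ni v}I_ea_{ve}S_e\Big).
\]
For $e\in R$ with endpoint $v$, define
\[
D_{ve}(h)=\E\big[u_v(L+a_{ve}S_e)-u_v(L)\big].
\]
Here $L$ is $y_v(h)$, plus $a_{vf}S_f$ for each remaining link $f$ of $v$ before $e$, plus $I_fa_{vf}S_f$ for each link $f$ of $v$ after $e$.

We prove two statements by backward induction, for every equilibrium and every history. First,
\begin{equation}\label{eq:sat}
U_v(h)=\Phi_v(h)+\frac12\sum_{e=\{v,v'\}\in R}D_{v'e}(h).
\end{equation}
Second, $\sum_vU_v(h)$ equals the welfare obtained by setting all links of $R$ to their caps. Both statements hold when $R$ is empty.

Let $e=\{i,j\}$ be the next link. For $v\in e$, put
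\[
Y_v=y_v(h)+\sum_{f\in R\setminus\{e\},\,f\ni v}I_fa_{vf}S_f .
\]
Since $i$ and $j$ share no other link, $Y_i$ and $Y_j$ are independent. For the same reason, the $D$-terms in $U_i(h,x)$ and $U_j(h,x)$ do not depend on $x$. Hence $J(S_e)-J(x)=\E[\xi_i+\xi_j]$, where
\[
\xi_v=u_v(Y_v+a_{ve}S_e)-u_v(Y_v+a_{ve}x).
\]

All links of the agenda are at their caps in $\x^o$, so $Y_v+a_{ve}S_e\le y_v(\x^o)$. By concavity, $\xi_i+\xi_j$ is always at least the welfare lost by lowering coordinate $e$ of $\x^o$ to $x$. This loss is nonnegative. Thus $S_e$ maximizes $J$, and
\[
\Delta=D_{ie}(h)+D_{je}(h).
\]
As $\Phi_v(h)=\Phi_v(h,\bot)+\frac12D_{ve}(h)$ for $v\in e$, \eqref{eq:rec} gives \eqref{eq:sat} for $i$ and $j$.

For any other agent $v$, the right side of \eqref{eq:sat} is $U_v(h,S_e)$. It remains to check that another maximizer $x$ gives $v$ the same payoff, where $\bot$ is treated as $x=0$. For such an $x$, we have $\xi_i+\xi_j=0$ in every realization. By independence, $\xi_i$ and $\xi_j$ are both constant.

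For a later link $f$ of $i$, the term $D_{if}(h,x)$ is an average of differences
\[
u_i(Y+a_{ie}x)-u_i(Y'+a_{ie}x),
\]
where $Y$ and $Y'$ are possible values of $Y_i$. Since $\xi_i$ is constant, these differences do not change when $x$ is replaced by $S_e$. The same holds for $j$. So $U_v(h,x)=U_v(h,S_e)$, which proves \eqref{eq:sat}.

It also follows that $\sum_vU_v(h)=\sum_vU_v(h,S_e)$, which proves the second statement. At the empty history, that statement is the lemma. \hfill$\blacksquare$

\end{document}
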